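\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={150mm,220mm},centering]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{\textbf{Sharp tail asymptotics for estimators of the parameters of stochastic SIS epidemics on weighted graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study the estimation of the infection rate and the recovery rate of a stochastic SIS epidemic from two counts observed in a fixed time interval. For the complete graph with $n$ vertices, Bu and Xue constructed estimators and proved their consistency, a central limit theorem (CLT) and a moderate deviation principle (MDP). We determine the probability that the estimation error exceeds $\epsilon$ up to a factor $1+O(n^{-1/2}+\epsilon)$, for all $\epsilon$ between $0$ and a positive constant. This order of accuracy is optimal. For a calibrated version of the estimators, the formula holds uniformly over all graphs whose mean degree is comparable to their maximal degree. On $d$-regular graphs, the original estimators are consistent if and only if $d\to\infty$, obey the CLT if and only if $d/\sqrt n\to\infty$, and obey the MDP at scale $a_n$ if and only if $da_n/n\to\infty$. As applications, we obtain tests and confidence intervals whose error probabilities are known with vanishing relative error.

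\section{Introduction}\label{sec1}

This paper concerns inference for the stochastic susceptible-infectious-susceptible (SIS) epidemic, or contact process \cite{Lig}, on a large weighted graph. Let $W=(w_{ij})$ be a symmetric stochastic matrix indexed by $[n]=\{1,\dots,n\}$. The set $A_t\subseteq[n]$ of infectious vertices is the Markov process with transitions
\[
A_t\longrightarrow
\begin{cases}
A_t\setminus\{i\}\text{ at rate }\theta&\text{if }i\in A_t,\\
A_t\cup\{i\}\text{ at rate }\lambda\sum_{j\in A_t}w_{ij}&\text{if }i\notin A_t.
\end{cases}
\]
The infection rate $\lambda$ and the recovery rate $\theta$ are unknown. The diagonal of $W$ does not affect the dynamics, so every symmetric nonnegative matrix with row sums at most $1$ is covered. To identify $\lambda$ we need enough contacts, and we assume that
\begin{equation}\label{kappa}
\frac1n\sum_{i\neq j}w_{ij}\geq\kappa
\end{equation}
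for a fixed $\kappa>0$. For a graph with maximal degree $\Delta$ and infection rate $\lambda/\Delta$ per edge, \eqref{kappa} says that the mean degree is at least $\kappa\Delta$.

We call $W$ \emph{$d$-regular} if $d\geq2$ and each row has $d$ entries equal to $1/d$. Then \eqref{kappa} holds with $\kappa=1/2$. Simple $d$-regular graphs are examples. The complete graph $C_n$ with rate $\lambda/n$ per edge is the case $d=n$.

Bu and Xue \cite{BX} estimated $(\lambda,\theta)$ on $C_n$ by inverting the limiting ODE. They derived consistency, a CLT and an MDP from the theory of density-dependent Markov chains \cite{Kurtz,PS,Xue}. Their CLT has no rate, their MDP determines only the leading term of the logarithm of a tail probability, and on a general graph the observed counts are no longer Markovian. Our aim is a single formula, with relative error, which covers normal, moderate and an initial range of large deviations, on all graphs satisfying \eqref{kappa}. We also determine exactly on which regular graphs the theorems of \cite{BX} remain true.

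As in \cite{BX}, time is fixed and $n$ is large. For other observation schemes and for likelihood methods, see \cite{LT}, and for moderate deviations near an endemic equilibrium, see \cite{Pardoux}. Precise asymptotics for Markov processes with small jumps are studied in \cite{Wentzell,Yang,GSV}; these apply to mean-field dynamics. CLTs for particle systems on transitive and on geometric graphs are proved in \cite{DLLY,BYY}. The condition $d\gg\sqrt n$ for mean-field Gaussian fluctuations was found by Deb and Mukherjee \cite{DM} for Ising models and by Shkolnikov and Yeung \cite{SY} for interacting diffusions. It is also known that the mean-field equation overestimates SIS infection probabilities \cite{SK}. We know of no earlier tail approximation with relative error for these estimators, even on $C_n$.

Our main tool is a zero-free neighbourhood of the origin for the moment generating function of the epidemic. Its size is independent of the graph, and neither the time nor the infection rate needs to be small. The proof combines Harris's graphical construction \cite{Harris}, a comparison of backward explorations with branching processes as in \cite{GM}, and the convergence criterion for polymer models \cite{GK,KP}. Backward explorations were used to build polymer models for Glauber dynamics by Ott \cite{Ott}. The passage from an analytic cumulant generating function to tail estimates follows Cram\'er's method (see \cite{FMN}), with a tilt at a dominating point \cite{Ney}.

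\section{Main results and their applications}\label{sec2}

Fix $T>0$, $\kappa>0$ and a compact set $\Theta\subset(0,\infty)^2$. Let $\beta=(\lambda,\theta)\in\Theta$ and $A_0=[n]$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $T,\kappa,\Theta$. We write $\Phi$ for the standard normal distribution function and $\bP=1-\Phi$.

The data are those of \cite{BX}:
\[
X_n=|A_T|,\qquad V_n=\Big|\bigcap_{0\le t\le T}A_t\Big|,\qquad \zeta=(X_n,V_n),\qquad\bar\zeta=\zeta/n.
\]
Let $x_t$ solve $\dot x_t=-\theta x_t+\lambda x_t(1-x_t)$ with $x_0=1$, and put
\[
\mu_\infty(\beta)=(x_T,e^{-\theta T}),\qquad \mu_W(\beta)=E\bar\zeta=(m_W(\beta),e^{-\theta T}).
\]
Here $\partial_\lambda x_T>0$, and $x_T$ runs from $e^{-\theta T}$ to $1$ as $\lambda$ runs over $(0,\infty)$. So $\mu_\infty$ is a diffeomorphism of $(0,\infty)^2$ onto the triangle $\mathcal T=\{u:0<u_2<u_1<1\}$. We shall see that $\mu_W$ is injective as well. Define
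\[
\hat\beta_n=(\hat\lambda_n,\hat\theta_n)=\mu_\infty^{-1}(\bar\zeta),\qquad
\tilde\beta_n=(\tilde\lambda_n,\tilde\theta_n)=\mu_W^{-1}(\bar\zeta).
\]
Outside the range of the map concerned we give the inverse the value $(1,1)$; this convention plays no role. The first estimator is that of Bu and Xue. We call the second the \emph{calibrated} estimator. It uses the known graph through $m_W$, which has no closed form in general but can be simulated.

To state our first result, let
\[
\Lambda_W(z)=\frac1n\log Ee^{z\cdot\zeta},\qquad
\Lambda_W^*(u)=\sup_{z\in\R^2,\ |z|\leq\delta_0}\{z\cdot u-\Lambda_W(z)\},
\]
where $\delta_0$ is a sufficiently small constant. Only values of $u$ near $\mu_W(\beta)$ will matter, and for them the supremum is attained in the interior. For a unit vector $\alpha\in\R^2$, define
\begin{gather}
\Sigma_W=\nabla^2\Lambda_W(0),\qquad
\Gamma_W=(D\mu_W)^{-1}\Sigma_W(D\mu_W)^{-\tr},\qquad
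\sigma_W^2(\beta)=\alpha^\tr\Gamma_W\alpha,\label{def1}\\
I_W(\epsilon)=\inf\{\Lambda_W^*(\mu_W(\beta')):\ \beta'\in(0,\infty)^2,\ \alpha\cdot(\beta'-\beta)\geq\epsilon\}.\label{def2}
\end{gather}
The choices $\alpha=(\pm1,0)$ and $\alpha=(0,\pm1)$ give both tails for both parameters.

\begin{theorem}\label{thm1}
For all $n\geq C$, all $W$ satisfying \eqref{kappa}, all unit vectors $\alpha$ and all $0\leq\epsilon\leq c$,
\begin{equation}\label{main}
P\big(\alpha\cdot(\tilde\beta_n-\beta)>\epsilon\big)
=\bP\big(\sqrt{2nI_W(\epsilon)}\big)\Big(1+O\big(n^{-1/2}+\epsilon\big)\Big).
\end{equation}
Moreover, $\sigma_W(\beta)\asymp1$ and $I_W(\epsilon)=\epsilon^2/(2\sigma_W^2(\beta))+O(\epsilon^3)$. If $S_n$ is either of
\[
\frac{\sqrt n\,\alpha\cdot(\tilde\beta_n-\beta)}{\sigma_W(\beta)},\qquad
\frac{\sqrt n\,\alpha\cdot(\tilde\beta_n-\beta)}{\sigma_W(\tilde\beta_n)},
\]
then $\sup_x|P(S_n\leq x)-\Phi(x)|\leq Cn^{-1/2}$ and
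\begin{equation}\label{cramer}
P(S_n>x)=\bP(x)\exp\Big\{O\Big(\frac{1+x^3}{\sqrt n}\Big)\Big\},\qquad0\leq x\leq c\sqrt n.
\end{equation}
\end{theorem}

In particular, along every sequence of graphs satisfying \eqref{kappa}, the estimator $\tilde\beta_n$ is consistent and $S_n$ obeys the CLT and the MDP at all moderate scales. No connectivity, transitivity or convergence of the graphs is needed.

\begin{remark}\label{rem1}
\rm The order of the error in \eqref{main} cannot be lowered by any approximation that is continuous in $\epsilon$. Indeed, for $\alpha=(0,1)$ the estimator equals $-T^{-1}\log(V_n/n)$ outside an event of probability $O(e^{-cn})$, and $V_n$ is binomial. The tail probability therefore has jumps of relative size $\asymp n^{-1/2}+\epsilon$. We make no claim for $\epsilon>c$, and no claim of efficiency among estimators that use the whole trajectory.
\end{remark}

Theorem \ref{thm1} applies to the testing problem $H_0:\lambda=\lambda_0$ against $H_1:\lambda\neq\lambda_0$. Take $\alpha=(1,0)$ and reject $H_0$ when
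\[
\sqrt n\,|\tilde\lambda_n-\lambda_0|>x\,\sigma_W(\tilde\beta_n).
\]
For $0\le x\leq n^{1/6}$, the probability of a false rejection is $2\bP(x)\big(1+O((1+x^3)/\sqrt n)\big)$, uniformly in the graph and in the nuisance parameter $\theta$.

We turn to the original estimator $\hat\beta_n$. Its rate function depends on neither $n$ nor the graph. For $u=(x,v)$ and $z=(p,q)$, put
\[
h(u,z)=\theta v(e^{-p-q}-1)+\theta(x-v)(e^{-p}-1)+\lambda x(1-x)(e^p-1).
\]
For small $z$, the boundary value problem
\begin{equation}\label{ham}
\dot u_t=\nabla_zh(u_t,z_t),\qquad\dot z_t=-\nabla_uh(u_t,z_t),\qquad u_0=(1,1),\quad z_T=z
\end{equation}
has a unique solution with $z_0$ near $0$ (see Appendix \ref{appD}). Set
\[
\Lambda_\infty(z)=z\cdot u_T-\int_0^T\big(z_t\cdot\dot u_t-h(u_t,z_t)\big)dt.
\]
Define $\Lambda_\infty^*,\Sigma_\infty,\Gamma_\infty,\sigma_\infty$ and $I_\infty$ as above, with $\mu_\infty,\Lambda_\infty$ in place of $\mu_W,\Lambda_W$. Then $\Gamma_\infty$ is the covariance matrix $M_3\Sigma_{T_0}M_3^\tr$ of \cite{BX}, with $T_0=T$. This is also checked in Appendix \ref{appD}.

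\begin{theorem}\label{thm2}
Let $W$ be $d$-regular with $d\geq C$. For all unit vectors $\alpha$ and all $0\leq\epsilon\leq c$, we have $I_\infty(\epsilon)=\epsilon^2/(2\sigma_\infty^2)+O(\epsilon^3)$ and
\begin{equation}\label{univ}
\left|\log\frac{P\big(\alpha\cdot(\hat\beta_n-\beta)>\epsilon\big)}{\bP\big(\sqrt{2nI_\infty(\epsilon)}\big)}\right|
\leq C\,\frac{\sqrt n}{d}\Big(1+\sqrt n\,\epsilon+\frac{\sqrt n}{d}\Big).
\end{equation}
In particular, on the complete graph,
\begin{equation}\label{complete}
P\big(\alpha\cdot(\hat\beta_n-\beta)>\epsilon\big)
=\bP\big(\sqrt{2nI_\infty(\epsilon)}\big)\Big(1+O\big(n^{-1/2}+\epsilon\big)\Big).
\end{equation}
\end{theorem}

Formula \eqref{complete} contains all three theorems of \cite{BX}. With $\epsilon=x/\sqrt n$ it gives their CLT with the rate $n^{-1/2}$. For $\epsilon\to0$ it gives the tail probability itself up to a factor $1+o(1)$, where the MDP gives only its logarithm. For fixed $\epsilon\in(0,c]$ it shows that the probability is of exact order $n^{-1/2}e^{-nI_\infty(\epsilon)}$. By \eqref{univ}, the exponent $I_\infty(\epsilon)$ is the same on all regular graphs with $d\to\infty$, however slowly $d$ grows.

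Our last result locates the limits of validity of the theorems of \cite{BX}. Fix a sequence $a_n$ with $a_n/\sqrt n\to\infty$ and $a_n/n\to0$. For estimators $\beta_n^*$, consider three statements.
\begin{itemize}
\item[(L)] $\beta_n^*\to\beta$ in probability.
\item[(C)] $\sqrt n(\beta_n^*-\beta)$ converges in distribution to $N(0,\Gamma_\infty)$.
\item[(M)] For every unit vector $\alpha$ and every $\epsilon>0$,
\[
\lim_{n\to\infty}\frac n{a_n^2}\log P\Big(|\alpha\cdot(\beta_n^*-\beta)|>\frac{\epsilon a_n}{n}\Big)=-\frac{\epsilon^2}{2\sigma_\infty^2}.
\]
\end{itemize}
Theorems 2.1--2.3 of \cite{BX} are these statements for $\hat\beta_n$ on $C_n$, with $\alpha$ a coordinate vector in (M).

\begin{theorem}\label{thm3}
Let $W_n$ be any sequence of $d_n$-regular matrices of size $n$. The estimator $\hat\beta_n$ satisfies
\begin{itemize}
\item {\rm(L)} if and only if $d_n\to\infty$;
\item {\rm(C)} if and only if $d_n/\sqrt n\to\infty$;
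\item {\rm(M)} if and only if $d_na_n/n\to\infty$.
\end{itemize}
The estimator $\tilde\beta_n$ satisfies all three statements whenever $d_n\to\infty$.
\end{theorem}

As an application, consider the confidence interval $\hat\lambda_n\pm n^{\varrho-1}$, $\frac12<\varrho<1$, proposed in \cite{BX}. On $C_n$, adding \eqref{complete} for $\alpha=(\pm1,0)$ gives the probability that it misses $\lambda$ with relative error $O(n^{\varrho-1})$. For $\varrho<2/3$ this probability is
\[
(1+o(1))\sqrt{\frac2\pi}\;\sigma_\infty\,n^{\frac12-\varrho}\exp\Big\{-\frac{n^{2\varrho-1}}{2\sigma_\infty^2}\Big\}.
\]
On regular graphs with $d_n=o(n^{1-\varrho})$, the same interval has coverage tending to $0$, by \eqref{biasn} below. In contrast, by \eqref{cramer}, the interval $\tilde\lambda_n\pm x\sigma_W(\tilde\beta_n)/\sqrt n$ misses $\lambda$ with probability $(2+o(1))\bP(x)$ for $0\le x=o(n^{1/6})$, on every graph satisfying \eqref{kappa}.

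\section{Proofs of the main results}\label{sec3}

We deduce the theorems from four propositions, which are proved in the appendices.

First we recall the graphical construction. Each vertex $i$ carries two independent Poisson processes on $[0,T]$: \emph{crosses} at rate $\theta$ and \emph{arrows} at rate $\lambda$. Each arrow at $i$ independently points to $j$ with probability $w_{ij}$. Let $\omega_i$ be the collection of these marks and $N_i$ their number. The $\omega_i$ are independent. Write $\eta_i(t)=1\{i\in A_t\}$. At a cross, $\eta_i$ is set to $0$. At an arrow pointing to $j$, it is set to $\max(\eta_i,\eta_j)$. Let $\nu_i(t)$ indicate that $i$ has no cross in $[0,t]$, and put $\xi_i(t)=(\eta_i(t),\nu_i(t))$. Then $\zeta=\sum_i\xi_i(T)$.

\begin{proposition}\label{zero}
There is a constant $\delta>0$ with the following property, for all $n$ and $W$. For each $i$, let $f_i$ be a complex measurable function of $\omega_i$ and of the path $\{\eta_i(t)\}_{t\leq T}$, with $|f_i|\leq\delta(1+N_i)$. Then
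\[
E\exp\Big\{\sum_if_i\Big\}=e^F\quad\text{with}\quad|F|\leq n.
\]
Here $F$ is zero when all $f_i$ vanish, is real when they are real, and is holomorphic in any complex parameters on which they depend linearly.
\end{proposition}

\begin{proposition}\label{tail}
Let $L\geq1$; in this proposition all constants, including $\delta_0$, depend only on $L$. Let $\Lambda$ be holomorphic on $\{z\in\mathbb C^2:|z|<1/L\}$ and real for real $z$, with $\Lambda(0)=0$, $|\Lambda|\leq L$ and $\Sigma:=\nabla^2\Lambda(0)\geq L^{-1}\mathrm{Id}$. Put $\mu=\nabla\Lambda(0)$. Let $g:\R^2\to\R$ be a Borel function which is $C^2$ on $\{|u-\mu|<1/L\}$, with first and second derivatives bounded by $L$ there, and with $|\nabla g(\mu)|\geq1/L$. Define
\[
\sigma^2=\nabla g(\mu)^\tr\Sigma\nabla g(\mu),\qquad J(\epsilon)=\inf\{\Lambda^*(u):g(u)\geq g(\mu)+\epsilon\}.
\]
\begin{itemize}
\item[(a)] For $0\leq\epsilon\leq c$, we have $J(\epsilon)=\epsilon^2/(2\sigma^2)+O(\epsilon^3)$, and the infimum is attained at distance $O(\epsilon)$ from $\mu$. If $|u-\mu|\leq c$, the supremum defining $\Lambda^*(u)$ is attained at a point $z=O(|u-\mu|)$.
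\item[(b)] Suppose that $\zeta$ is a bounded random vector with $Ee^{z\cdot\zeta}=e^{n\Lambda(z)}$, where $n\geq C$. Then for $0\leq\epsilon\leq c$,
\[
P\big(g(\zeta/n)>g(\mu)+\epsilon\big)=\bP\big(\sqrt{2nJ(\epsilon)}\big)\big(1+O(n^{-1/2}+\epsilon)\big).
\]
\item[(c)] In the setting of (b), $S_n=\sqrt n(g(\zeta/n)-g(\mu))/\sigma$ satisfies \eqref{cramer} and $\sup_x|P(S_n\leq x)-\Phi(x)|\leq Cn^{-1/2}$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{ident}
Assume \eqref{kappa}. Then $\Lambda_W$ extends holomorphically to $|z|<c$, where $|\Lambda_W|\leq1$. At $z=0$, its derivatives of order at most $4$ in $(z,\lambda,\theta)$ are $O(1)$. The map $\mu_W$ is injective on $(0,\infty)^2$, and
\[
\|(D\mu_W)^{-1}\|\leq C,\qquad\Sigma_W\geq c\,\mathrm{Id},\qquad m_W\geq e^{-\theta T}+c.
\]
\end{proposition}

\begin{proposition}\label{compare}
The function $\Lambda_\infty$ is holomorphic and bounded by $C$ on $|z|<c$, with $\Lambda_\infty(0)=0$ and $\nabla\Lambda_\infty(0)=\mu_\infty(\beta)$. If $W$ is $d$-regular, then
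\begin{gather}
|\nabla\Lambda_W(z)-\nabla\Lambda_\infty(z)|\leq C/d\qquad(z\in\mathbb C^2,\ |z|<c),\label{grad}\\
c/d\leq x_T-m_W\leq C/d.\label{bias}
\end{gather}
\end{proposition}

Since $\Theta$ is an arbitrary compact set, these estimates also hold on a fixed neighbourhood of $\Theta$.

\begin{proof}[Proof of Theorem \ref{thm1}]
By Proposition \ref{ident} and the inverse function theorem, the range of $\mu_W$ contains a ball of radius $c$ about $\mu=\mu_W(\beta)$. On this ball the first and second derivatives of $\mu_W^{-1}$ are $O(1)$. Also $\sigma_W\asymp1$ near $\beta$, and its first and second derivatives are $O(1)$. Hence Proposition \ref{tail} applies, with $\Lambda=\Lambda_W$ and a constant $L$, to both functions
\[
g_1(u)=\alpha\cdot(\mu_W^{-1}(u)-\beta),\qquad g_2(u)=g_1(u)/\sigma_W(\mu_W^{-1}(u)).
\]
Both vanish at $\mu$. For $g_1$ we have $\sigma=\sigma_W(\beta)$, and $J(\epsilon)=I_W(\epsilon)$ for $\epsilon\leq c$, because the minimizer lies in the above ball. For $g_2$ we have $\sigma=1$. All assertions follow.
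\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By \eqref{grad} and Cauchy's estimate,
\begin{equation}\label{sig}
\Sigma_W=\Sigma_\infty+O(1/d),\qquad|\Lambda_W(z)-\Lambda_\infty(z)|\leq C|z|/d.
\end{equation}
Taking $W=C_n$ and $n\to\infty$ gives $\Sigma_\infty\geq c\,\mathrm{Id}$. Let $g(u)=\alpha\cdot(\mu_\infty^{-1}(u)-\beta)$. Proposition \ref{tail}(a) for $(\Lambda_\infty,g)$ gives the expansion of $I_\infty$.

By Proposition \ref{ident} and \eqref{bias}, $\mu=\mu_W(\beta)$ lies in a fixed compact subset of $\mathcal T$, for every $d\geq2$. So Proposition \ref{tail} applies to $(\Lambda_W,\pm g)$. Let $J$ be the function associated with $(\Lambda_W,g)$. By \eqref{bias}, $|g(\mu)|\leq C_1/d$ for some constant $C_1$. Put $y=\sqrt n/d$. Since $d\leq n$,
\[
n^{-1/2}+\epsilon\leq y(1+\sqrt n\,\epsilon).
\]
We shall also use the bound
\begin{equation}\label{hazard}
|(\log\bP)'(x)|\leq1+x\qquad(x\geq0).
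\end{equation}

Suppose first that $\epsilon\geq2C_1/d$. Then $s=\epsilon-g(\mu)$ lies in $[\epsilon/2,3\epsilon/2]$, and
\[
P(g(\bar\zeta)>\epsilon)=\bP\big(\sqrt{2nJ(s)}\big)\big(1+O(n^{-1/2}+\epsilon)\big).
\]
The numbers $J(s)$ and $I_\infty(\epsilon)$ are the infima of $\Lambda_W^*$ and $\Lambda_\infty^*$ over the same set $\{g\geq\epsilon\}$. Both are attained at distance $O(\epsilon)$ from $\mu$ and from $\mu_\infty(\beta)$. At such points, the suprema defining both Legendre transforms are attained at $z=O(\epsilon)$. Hence \eqref{sig} gives $|J(s)-I_\infty(\epsilon)|\leq C\epsilon/d$. Both numbers are of order $\epsilon^2$, so
\[
\big|\sqrt{2nJ(s)}-\sqrt{2nI_\infty(\epsilon)}\big|\leq Cy.
\]
Now \eqref{univ} follows from \eqref{hazard}.

Suppose next that $\epsilon<2C_1/d$, and put $s=3C_1/d$. Then $|\epsilon-g(\mu)|\leq s$, and $s\leq c$ because $d$ is large. Proposition \ref{tail} and \eqref{hazard} give
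\[
P\big(\pm(g(\bar\zeta)-g(\mu))>s\big)\geq\tfrac12e^{-t},\qquad t=C(y+y^2).
\]
Therefore $\frac12e^{-t}\leq P(g(\bar\zeta)>\epsilon)\leq1-\frac12e^{-t}\leq\frac12e^t$. Since $\sqrt{2nI_\infty(\epsilon)}=O(y)$, we also have $\log\big(2\bP(\sqrt{2nI_\infty(\epsilon)})\big)=O(y+y^2)$. This proves \eqref{univ}. Formula \eqref{complete} is the case $d=n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We begin with sufficiency. If $d_n\to\infty$ and $\epsilon\in(0,c]$ is fixed, the right side of \eqref{univ} is $o(n)$, which gives (L). If $d_n/\sqrt n\to\infty$, it tends to $0$ at $\epsilon=x/\sqrt n$ for each $x\geq0$, and (C) follows from the Cram\'er--Wold theorem. If $r_n=n/(d_na_n)\to0$, we use \eqref{univ} at $\epsilon a_n/n$. Its right side, multiplied by $n/a_n^2$, equals $C(r_n\sqrt n/a_n+\epsilon r_n+r_n^2)$ and tends to $0$. This gives (M).

For necessity, write $\mu_{W_n}(\beta)=\mu_\infty(\lambda-b_n,\theta)$. This point stays in a compact subset of $\mathcal T$, so \eqref{bias} gives $b_n\asymp1/d_n$. Apply Proposition \ref{tail}(c) to the first coordinate of $\mu_\infty^{-1}$. We obtain numbers $s_n\asymp1$ such that
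\begin{equation}\label{biasn}
\frac{\sqrt n(\hat\lambda_n-\lambda+b_n)}{s_n}\Longrightarrow N(0,1),\qquad b_n\asymp\frac1{d_n}.
\end{equation}
Thus (L) forces $b_n\to0$. Statement (C) forces $P(\hat\lambda_n>\lambda)=\bP(\sqrt nb_n/s_n)+o(1)$ to tend to $1/2$, so $\sqrt nb_n\to0$. Finally, suppose that $nb_n/a_n\geq2\epsilon>0$ along a subsequence. Then $P(|\hat\lambda_n-\lambda|>\epsilon a_n/n)\to1$ along it, and (M) fails.

It remains to treat $\tilde\beta_n$ when $d_n\to\infty$. Near $\beta$, the function $\mu_{W_n}-\mu_\infty$ is $O(1/d_n)$ and has bounded second derivatives. Difference quotients with step $d_n^{-1/2}$ show that $D\mu_{W_n}\to D\mu_\infty$. Together with \eqref{sig}, this gives $\Gamma_{W_n}\to\Gamma_\infty$. The three statements now follow from \eqref{cramer}.
\end{proof}

\appendix

\section{Proof of Proposition \ref{zero}}\label{appA}

\emph{Step 1: a polymer representation.}
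Let $D_i$ be the set of vertices that can be reached from $i$ by following zero or more arrows at decreasing times in $[0,T]$, ignoring crosses. Put $D(S)=\bigcup_{i\in S}D_i$. Observe that $\eta_i(t)=1$ exactly when some path from $(i,t)$, running backwards in time and allowed to follow arrows, reaches time $0$ without meeting a cross. Consequently, for $\gamma\subseteq[n]$ with $i\in\gamma$, the event $\{D_i\subseteq\gamma\}$ is determined by $(\omega_j)_{j\in\gamma}$. On this event, so are $D_i$ and $f_i$.

Call a nonempty finite family of sets \emph{connected} if its intersection graph is connected. Call $S\subseteq[n]$ \emph{linked} if $(D_i)_{i\in S}$ is connected. Put $g_i=e^{f_i}-1$ and, for nonempty $\gamma\subseteq[n]$,
\[
\Psi(\gamma)=\sum_{\emptyset\neq S\subseteq\gamma}1\{S\text{ linked},\ D(S)=\gamma\}\prod_{i\in S}g_i,\qquad\psi(\gamma)=E\Psi(\gamma).
\]
Then $\Psi(\gamma)$ is a function of $(\omega_j)_{j\in\gamma}$.

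Expand $\prod_i(1+g_i)=\sum_S\prod_{i\in S}g_i$. Each $S$ splits uniquely into linked sets $S_1,\dots,S_k$ with $D(S_1),\dots,D(S_k)$ pairwise disjoint. So the product equals $\sum\prod_l\Psi(\gamma_l)$, summed over unordered families of pairwise disjoint nonempty sets $\gamma_l$. The empty family contributes $1$. By independence, $E\exp\{\sum_if_i\}=Z([n])$, where
\[
Z(U)=\sum_{\substack{\{\gamma_1,\dots,\gamma_k\}\text{ pairwise disjoint}\\ \gamma_l\subseteq U}}\ \prod_{l=1}^k\psi(\gamma_l).
\]
In Steps 2 and 3 we find constants $a\in(0,1]$ and $\delta>0$ such that
\begin{equation}\label{KP}
\sum_{\gamma\ni j}|\psi(\gamma)|e^{a|\gamma|}\leq b:=1-e^{-a}\qquad\text{for all }j.
\end{equation}

\emph{Step 2: comparison with independent branching random walks.}
Let $B_u$, $u\in[n]$, be independent branching random walks run for time $T$. The walk $B_u$ starts with one particle at $u$. Particles neither move nor die. A particle at $i$ gives birth at rate $\lambda$, and its child is placed at $j$ with probability $w_{ij}$. Let $|B_u|$ be the final number of particles and $R_u$ the set of occupied sites. Let $Q_u$ be independent Poisson variables with mean $\theta T$, representing the numbers of crosses.

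Fix $S$ and run the walks $(B_u)_{u\in S}$ together. Declare the initial particles \emph{active}. A child is active if its parent is active and its site holds no active particle when it is born. Interpret a birth at time $s$, from an active particle at $i$ to the site $j$, as an arrow from $i$ to $j$ at time $T-s$.

These arrows have the same law as the arrows found by exploring the graphical construction backwards from $S\times\{T\}$. Indeed, in both processes each site already reached emits arrows at rate $\lambda$, and the targets become reached. The explored arrows determine every $D_u$ with $u\in S$. In this coupling,
\[
D(S)\subseteq\bigcup_{u\in S}R_u,\qquad 1+N_u\leq|B_u|+Q_u\quad(u\in S).
\]
Moreover, if $S$ is linked then $(R_u)_{u\in S}$ is connected. To see this, suppose that $S$ is partitioned into nonempty sets $S',S''$ for which $R'=\bigcup_{u\in S'}R_u$ and $R''=\bigcup_{u\in S''}R_u$ are disjoint. An active particle in $R'$ belongs to a walk started in $S'$, so all its arrows end in $R'$. Hence $D(S')\subseteq R'$. Likewise $D(S'')\subseteq R''$, and $S$ is not linked.

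Define
\[
G_u=\big(e^{\delta(|B_u|+Q_u)}-1\big)e^{a|B_u|},\qquad\pi(R)=\sum_uE[G_u;R_u=R].
\]
The coupling bounds the left side of \eqref{KP} by
\[
\sum_{S\neq\emptyset}E\Big[\prod_{u\in S}G_u;\ (R_u)_{u\in S}\text{ connected},\ j\in\bigcup_{u\in S}R_u\Big].
\]
Order the elements of $S$, use independence, and then drop the requirement that the elements be distinct. The result is the upper bound
\begin{equation}\label{conn}
\sum_{k\geq1}\frac1{k!}\sum_{\substack{(R^1,\dots,R^k)\text{ connected}\\ j\in R^1\cup\dots\cup R^k}}\ \prod_{l=1}^k\pi(R^l).
\end{equation}

\emph{Step 3: summation over trees.}
The law of the genealogy of $B_u$ does not depend on $u$. Given the genealogy, a particle of generation $k$ is at $j$ with probability $(W^k)_{uj}$, and $\sum_u(W^k)_{uj}=1$. Bounding $1\{j\in R_u\}$ by the number of particles at $j$, we get
\begin{equation}\label{one}
\sum_{R\ni j}\pi(R)e^{a|R|}\leq E\Big[|B_1|\,e^{2a|B_1|}\big(e^{\delta(|B_1|+Q_1)}-1\big)\Big].
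\end{equation}
The variable $|B_1|$ is geometric with parameter $e^{-\lambda T}$. The right side of \eqref{one} does not depend on $n$ or $W$, and it increases with $\lambda$ and $\theta$. Choose $a\in(0,1]$ such that $Ee^{4a|B_1|}<\infty$ for the largest value of $\lambda$ in $\Theta$. By dominated convergence, we can then choose $\delta$ so that the right side of \eqref{one} is at most $b$ throughout $\Theta$.

Each tuple in \eqref{conn} admits a rooted tree on $\{1,\dots,k\}$ in which adjacent sets intersect and the root set contains $j$. Let $t_m(j)$ be the sum of the weights $\frac1{k!}\prod_l\pi(R^l)$ over all $k$, all tuples and all such trees of height less than $m$. Then $t_0=0$, and \eqref{conn} is at most $\sup_mt_m(j)$. Removing the root and using the exponential formula for labelled trees gives
\[
t_{m+1}(j)\leq\sum_{R\ni j}\pi(R)\exp\Big\{\sum_{l\in R}t_m(l)\Big\}.
\]
Since $b\leq a$, induction and \eqref{one} yield $t_m(j)\leq b$ for all $m$ and $j$. This proves \eqref{KP}.

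\emph{Step 4: absence of zeros.}
We show by induction on $|U|$ that $Z(U)\neq0$ and
\begin{equation}\label{ratio}
\Big|\frac{Z(U)}{Z(U\setminus\{j\})}-1\Big|\leq b\qquad(j\in U).
\end{equation}
We have $Z(\emptyset)=1$ and
\[
Z(U)=Z(U\setminus\{j\})+\sum_{\gamma:\ j\in\gamma\subseteq U}\psi(\gamma)Z(U\setminus\gamma).
\]
Removing the points of $\gamma\setminus\{j\}$ one at a time, the induction hypothesis gives
\[
|Z(U\setminus\gamma)|\leq(1-b)^{-|\gamma|}|Z(U\setminus\{j\})|=e^{a|\gamma|}|Z(U\setminus\{j\})|.
\]
So \eqref{KP} implies \eqref{ratio}, and $Z(U)\neq0$ because $b<1$.

Finally, put $F=\sum_{k=1}^n\operatorname{Log}\big(Z([k])/Z([k-1])\big)$, with principal logarithms. Each term has modulus at most $-\log(1-b)=a\leq1$. The remaining properties of $F$ follow from this formula and the definition of $\psi$. \qed

\section{Proof of Proposition \ref{tail}}\label{appB}

\emph{Proof of (a).}
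By Cauchy's estimates, the derivatives of $\Lambda$ up to order $3$ are $O(1)$ on $|z|\leq1/(2L)$. Choose $\delta_0\leq1/(4L)$ so that $\nabla^2\Lambda\asymp\mathrm{Id}$ on the real ball $|z|\leq\delta_0$. By the inverse function theorem, there is a constant $r>0$ such that every $u$ with $|u-\mu|\leq2r$ equals $\nabla\Lambda(z)$ for some real $z$ with $|z|\leq\delta_0/2$. This $z$ attains the supremum defining $\Lambda^*(u)$, and
\[
z=\nabla\Lambda^*(u),\qquad|z|\asymp|u-\mu|,\qquad
\Lambda^*(u)=\tfrac12(u-\mu)^\tr\Sigma^{-1}(u-\mu)+O(|u-\mu|^3).
\]
Decrease $r$ so that $2r<1/L$, and so that $\Lambda^*(u)\asymp|u-\mu|^2$ and $|\nabla g(u)|\asymp1$ on this ball. By convexity, $\Lambda^*\geq c$ outside it.

Moving from $\mu$ in the direction $\Sigma\nabla g(\mu)$ shows that $J(\epsilon)\leq\epsilon^2/(2\sigma^2)+O(\epsilon^3)$. Hence for small $\epsilon$ there is a minimizer $u_*$, and $|u_*-\mu|=O(\epsilon)$. It satisfies $\nabla g(\mu)\cdot(u_*-\mu)\geq\epsilon-O(\epsilon^2)$. The Cauchy--Schwarz inequality then gives the matching lower bound, which proves (a).

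From now on put $z=\nabla\Lambda^*(u_*)$. For $\epsilon>0$ we have $z\neq0$, so the constraint is active. The Lagrange condition gives
\begin{equation}\label{lagr}
g(u_*)=g(\mu)+\epsilon,\qquad z=s\nabla g(u_*),\qquad0\leq s\leq C\epsilon.
\end{equation}
For $\epsilon=0$ this holds with $u_*=\mu$ and $s=0$.

\medskip
\emph{Proof of (b).}
For real $|z'|\leq\delta_0$, let $dP_{z'}=e^{z'\cdot\zeta-n\Lambda(z')}dP$. Let $\ell$ be a unit vector. Under $P_{z'}$, the variance of $\ell\cdot\zeta$ is of order $n$. By Taylor's formula, the characteristic function of the standardized variable is $\exp\{-t^2/2+O(|t|^3/\sqrt n)\}$ for $|t|\leq c\sqrt n$. After decreasing $c$, it differs from $e^{-t^2/2}$ by at most $Cn^{-1/2}|t|^3e^{-t^2/4}$ in this range. Esseen's smoothing inequality \cite[XVI.3]{Feller} therefore gives
\begin{equation}\label{BE}
\sup_x\Big|P_{z'}\Big(\frac{\ell\cdot\zeta-E_{z'}[\ell\cdot\zeta]}{\sqrt{\operatorname{Var}_{z'}(\ell\cdot\zeta)}}\leq x\Big)-\Phi(x)\Big|\leq\frac C{\sqrt n}.
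\end{equation}

Define
\[
Y=\sqrt n\Big(\frac\zeta n-u_*\Big),\quad\tau^2=\nabla g(u_*)^\tr\nabla^2\Lambda(z)\nabla g(u_*),\quad U=\frac{\nabla g(u_*)\cdot Y}{\tau},\quad y=s\tau\sqrt n.
\]
Then $\tau\asymp1$ and $y\leq C\epsilon\sqrt n$. Under $P_z$, the vector $Y$ is centred and $U$ has variance $1$. By \eqref{lagr},
\[
dP=e^{-nJ(\epsilon)}e^{-yU}dP_z.
\]

We claim that, for $0\leq k\leq r\sqrt n$ and $w\geq n^{-1/2}$,
\begin{equation}\label{strip}
P_z(|U|\leq w,\ |Y|\geq k)\leq Cwe^{-c_1k^2},
\end{equation}
where $c_1>0$ does not depend on $\epsilon$. If $|Y|\geq k$, then $\ell\cdot Y\geq k/2$ for one of the four signed coordinate vectors $\ell$. Put $z'=z+b'k\ell/\sqrt n$, where $b'$ is a small constant with $b'r\leq\delta_0/2$. On $\{\ell\cdot Y\geq k/2\}$,
\[
\frac{dP_z}{dP_{z'}}=\exp\Big\{-b'k\,\ell\cdot Y+n\big[\Lambda(z')-\Lambda(z)-(z'-z)\cdot\nabla\Lambda(z)\big]\Big\}\leq e^{-b'k^2/2+Cb'^2k^2}.
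\]
This is at most $e^{-b'k^2/4}$ when $b'$ is small. Also $P_{z'}(|U|\leq w)\leq Cw$ by \eqref{BE}. The claim follows.

Let $\mathcal E=\{g(\zeta/n)>g(u_*)\}$ and $\mathcal K=\{|Y|\leq r\sqrt n\}$. For small $\epsilon$ we have $|u_*-\mu|\leq r/2$. Chernoff's inequality then gives $P(\mathcal K^c)+P_z(\mathcal K^c)\leq Ce^{-c_2n}$, with $c_2>0$ independent of $\epsilon$. On $\mathcal K$,
\[
\sqrt n\,\big(g(\zeta/n)-g(u_*)\big)/\tau=U+O(|Y|^2/\sqrt n).
\]
So, within $\mathcal K$, the events $\mathcal E$ and $\{U>0\}$ can differ only where $|U|\leq C|Y|^2/\sqrt n$. Split this set according to $k\leq|Y|<k+1$ and use \eqref{strip}. We obtain
\begin{align*}
&\big|E_z[e^{-yU};\mathcal E\cap\mathcal K]-E_z[e^{-yU};U>0]\big|\\
&\qquad\leq P_z(\mathcal K^c)+\frac C{\sqrt n}\sum_{k\geq0}(k+1)^2e^{C\epsilon(k+1)^2-c_1k^2}\leq\frac C{\sqrt n},
\end{align*}
provided that $\epsilon\leq c$.

The function $x\mapsto e^{-yx}1\{x>0\}$ has total variation at most $2$. Hence \eqref{BE} gives
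\[
E_z[e^{-yU};U>0]=M(y)+O(n^{-1/2}),\qquad M(y):=\int_0^\infty e^{-yx}d\Phi(x)=e^{y^2/2}\bP(y).
\]
We may assume that $J(\epsilon)\leq c_2/2$. Then $P(\mathcal K^c)$ is absorbed by the error term, and
\begin{equation}\label{almost}
P(\mathcal E)=e^{-nJ(\epsilon)}\big(M(y)+O(n^{-1/2})\big).
\end{equation}

Expanding $\Lambda(0)=0$ about $z$, we find
\[
J(\epsilon)=z\cdot\nabla\Lambda(z)-\Lambda(z)=\tfrac12z^\tr\nabla^2\Lambda(z)z+O(|z|^3)=\tfrac12s^2\tau^2(1+O(\epsilon)).
\]
Thus $\rho:=\sqrt{2nJ(\epsilon)}=y(1+O(\epsilon))$. The integral for $M$ shows that $M(y)\asymp(1+y)^{-1}$ and $|M'(y)|\leq C(1+y)^{-2}$. It follows that $M(y)=M(\rho)(1+O(\epsilon))$, and that the error in \eqref{almost} has relative size $O((1+y)/\sqrt n)=O(n^{-1/2}+\epsilon)$. Since $e^{-nJ(\epsilon)}M(\rho)=\bP(\rho)$, this proves (b).

\medskip
\emph{Proof of (c).}
Take $\epsilon=\sigma x/\sqrt n$. By (a), $\rho=x+O(x^2/\sqrt n)$, so (b) and \eqref{hazard} give \eqref{cramer}. The bound $|P(S_n\leq x)-\Phi(x)|\leq Cn^{-1/2}$ follows for $0\leq x\leq n^{1/6}$. It extends to larger $x$ by monotonicity, and to negative $x$ by replacing $g$ with $-g$ and using the continuity of $\Phi$. \qed

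\section{Proof of Proposition \ref{ident}}\label{appC}

Let $N_i'$ and $Q_i$ be the numbers of arrows and of crosses at $i$. Apply Proposition \ref{zero} to
\[
f_i=z\cdot\xi_i(T)+s_1N_i'+s_2Q_i,\qquad|z|,|s|<\delta/2.
\]
This gives a holomorphic function $F(z,s)$ with $|F|\leq n$, and $F(z,0)/n$ extends $\Lambda_W$. Tilting by real $s$ multiplies the two Poisson intensities by $e^{s_1}$ and $e^{s_2}$. Therefore, for real $z$ and $s$,
\[
n\Lambda_W(z;\lambda e^{s_1},\theta e^{s_2})=F(z,s)-F(0,s).
\]
The bounds on derivatives follow from Cauchy's estimates.

Next we use the Margulis--Russo formula for Poisson processes \cite[Chapter 19]{LP}. It states that $\partial_\lambda E\eta_i(T)$ equals the integral over $t\in[0,T]$, summed over $k,j$ with weights $w_{kj}$, of the expected change in $\eta_i(T)$ when an arrow from $k$ to $j$ is added at time $t$. All these changes are nonnegative. Keep only $k=i$ and $j\neq i$. The change equals $1$ if $j$ has no cross, $i$ has no arrow, and $i$ has a cross before $t$ but none after $t$. Averaging over $i$ gives, for all $\lambda,\theta>0$,
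\begin{equation}\label{russo}
\partial_\lambda m_W\geq\kappa e^{-(\lambda+\theta)T}\int_0^T(1-e^{-\theta t})e^{-\theta(T-t)}dt>0.
\end{equation}
Hence $\mu_W$ is injective. Its Jacobian is triangular with bounded entries, and its diagonal entries $\partial_\lambda m_W$ and $-Te^{-\theta T}$ are bounded away from zero. So $\|(D\mu_W)^{-1}\|\leq C$. Since $m_W\geq e^{-\theta T}$ for all parameters, integrating \eqref{russo} from $\lambda/2$ to $\lambda$ gives $m_W\geq e^{-\theta T}+c$.

Finally, $N'=\sum_iN_i'$ and $Q=\sum_iQ_i$ are independent, with variances $n\lambda T$ and $n\theta T$. Differentiating the tilt at $s=0$ shows that, for $\ell\in\R^2$,
\[
\Cov(\ell\cdot\zeta,N')=n\lambda\,\ell\cdot\partial_\lambda\mu_W,\qquad\Cov(\ell\cdot\zeta,Q)=n\theta\,\ell\cdot\partial_\theta\mu_W.
\]
Bessel's inequality now yields
\[
\ell^\tr\Sigma_W\ell=\frac1n\operatorname{Var}(\ell\cdot\zeta)\geq\frac{\lambda(\ell\cdot\partial_\lambda\mu_W)^2+\theta(\ell\cdot\partial_\theta\mu_W)^2}{T}\geq c|\ell|^2,
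\]
which completes the proof. \qed

\section{Proof of Proposition \ref{compare}}\label{appD}

\emph{The function $\Lambda_\infty$.}
Solve the differential equations in \eqref{ham} with $u_0=(1,1)$ and a small complex initial value $z_0$. Since $h(u,0)=0$, the solution for $z_0=0$ is $z_t=0$, $u_t=(x_t,e^{-\theta t})$. Its linearization is
\begin{equation}\label{lin}
\dot u'_t=M_5(t)u'_t+M_4(t)z'_t,\qquad\dot z'_t=-M_5(t)^\tr z'_t,\qquad u'_0=0.
\end{equation}
Here $M_4=\nabla_z^2h$, and $M_5$ is the Jacobian of $u\mapsto\nabla_zh$, both evaluated at $(u_t,0)$. These are the matrices with the same names in \cite{BX}.

The second equation in \eqref{lin} shows that $z_0\mapsto z_T$ has an invertible derivative at $0$. Hence, for $|z|<c$, problem \eqref{ham} has a unique solution with $z_0$ near $0$. It is holomorphic in $z$ and satisfies $|z_t|\leq C|z|$ and $|u_t|\leq C$. Differentiating the definition of $\Lambda_\infty$ and integrating by parts with \eqref{ham} gives
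\[
\nabla\Lambda_\infty(z)=u_T.
\]
In particular $\nabla\Lambda_\infty(0)=\mu_\infty(\beta)$, and clearly $\Lambda_\infty(0)=0$.

Let $\Pi(t,s)$ be the propagator of $\dot u'=M_5u'$. Then \eqref{lin} gives
\[
\Sigma_\infty=\int_0^T\Pi(T,s)M_4(s)\Pi(T,s)^\tr ds.
\]
This is the matrix $\Sigma_{T_0}$ of \cite[Remark 2.1]{BX}. Their matrix $M_3$ is $(D\mu_\infty)^{-1}$, so $\Gamma_\infty=M_3\Sigma_{T_0}M_3^\tr$.

\begin{proof}[Proof of \eqref{grad}]
For $\mathbf z=((p_i,q_i))_{i\in[n]}\in\mathbb C^{2n}$ with $\|\mathbf z\|_\infty<\delta/2$ and $t\leq T$, Proposition \ref{zero} gives
\[
E\exp\Big\{\sum_i\big(p_i\eta_i(t)+q_i\nu_i(t)\big)\Big\}=e^{F_t(\mathbf z)},\qquad F_t(0)=0.
\]
The function $F_t$ is holomorphic in $\mathbf z$. It is smooth in $t$, since $(\xi_i(t))_i$ is a finite Markov chain.

We first bound its derivatives. As $\eta_i$ and $\nu_i$ take values in $\{0,1\}$, adding $s$ to the $k$th coordinate of $\mathbf z$ multiplies $e^{F_t}$ by $1+(e^s-1)\partial_kF_t(\mathbf z)$. This factor cannot vanish when $\|\mathbf z\|_\infty<\delta/4$ and $|s|<\delta/4$. The values $e^s-1$ cover a fixed disc about $0$, so
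\begin{equation}\label{first}
\|\nabla F_t(\mathbf z)\|_\infty\leq C\qquad(\|\mathbf z\|_\infty<\delta/4).
\end{equation}
We also use the following form of Cauchy's estimate. If $f$ is holomorphic and $|f|\leq K$ on $\|\mathbf z\|_\infty<r$, then $\|\nabla f\|_1\leq2K/r$ on $\|\mathbf z\|_\infty<r/2$. To see this, differentiate in a direction whose coordinates have modulus one and suitably chosen phases. Applied to $\partial_kF_t$, the estimate gives
\begin{equation}\label{second}
\max_k\sum_l|\partial_k\partial_lF_t(\mathbf z)|\leq C\qquad(\|\mathbf z\|_\infty<\delta/8).
\end{equation}

For $\mathbf u=((x_i,v_i))_{i\in[n]}$, define
\[
\mathcal H(\mathbf u,\mathbf z)=\sum_i\Big[\theta v_i(e^{-p_i-q_i}-1)+\theta(x_i-v_i)(e^{-p_i}-1)+\lambda(e^{p_i}-1)(1-x_i)\sum_jw_{ij}x_j\Big].
\]
The generator of $(\xi_i)_i$ maps $e^{\mathbf z\cdot\xi}$ to $\mathcal H(\xi,\mathbf z)e^{\mathbf z\cdot\xi}$. The diagonal terms cause no error because $(1-\eta_i)\eta_i=0$. Taking expectations, we obtain the exact equation
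\[
\partial_tF_t=\mathcal H(\nabla F_t,\mathbf z)+\mathcal R_t(\mathbf z),\qquad
\mathcal R_t=-\lambda\sum_{i,j}w_{ij}(e^{p_i}-1)\,\partial_{p_i}\partial_{p_j}F_t.
\]
Since $w_{ij}\leq1/d$, \eqref{second} gives $|\mathcal R_t|\leq Cn/d$. A further application of Cauchy's estimate gives
\begin{equation}\label{rem}
\|\nabla\mathcal R_t(\mathbf z)\|_1\leq Cn/d\qquad(\|\mathbf z\|_\infty<\delta/16).
\end{equation}

Let $(u_t,z_t)$ solve \eqref{ham}, with $z$ so small that $|z_t|<\delta/16$ for all $t$. Let $\mathbf u_t$ and $\mathbf z_t$ consist of $n$ copies of $u_t$ and $z_t$. Because $W$ is doubly stochastic,
\[
\dot{\mathbf u}_t=\nabla_{\mathbf z}\mathcal H(\mathbf u_t,\mathbf z_t),\qquad\dot{\mathbf z}_t=-\nabla_{\mathbf u}\mathcal H(\mathbf u_t,\mathbf z_t).
\]
Put $\mathbf y_t=\nabla F_t(\mathbf z_t)$. Then $\mathbf y_0=\mathbf u_0$, and the chain rule yields
\begin{align*}
\dot{\mathbf y}_t-\dot{\mathbf u}_t={}&\nabla_{\mathbf z}\mathcal H(\mathbf y_t,\mathbf z_t)-\nabla_{\mathbf z}\mathcal H(\mathbf u_t,\mathbf z_t)\\
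&+\nabla^2F_t(\mathbf z_t)\big[\nabla_{\mathbf u}\mathcal H(\mathbf y_t,\mathbf z_t)-\nabla_{\mathbf u}\mathcal H(\mathbf u_t,\mathbf z_t)\big]+\nabla\mathcal R_t(\mathbf z_t).
\end{align*}
On sets bounded in $\ell^\infty$, both gradients of $\mathcal H$ are Lipschitz in $\mathbf u$ for the $\ell^1$ norm, with a constant independent of $n$ and $W$. This again uses that $W$ is doubly stochastic. The matrix $\nabla^2F_t$ is symmetric, so \eqref{second} bounds its norm on $\ell^1$. With \eqref{first} and \eqref{rem}, we get
\[
\|\dot{\mathbf y}_t-\dot{\mathbf u}_t\|_1\leq C\|\mathbf y_t-\mathbf u_t\|_1+Cn/d.
\]
By Gronwall's inequality, $\|\mathbf y_T-\mathbf u_T\|_1\leq Cn/d$. The average of the $n$ blocks of $\mathbf y_T$ is $\nabla\Lambda_W(z)$, while $u_T=\nabla\Lambda_\infty(z)$. This proves \eqref{grad}.
\end{proof}

\begin{proof}[Proof of \eqref{bias}]
The upper bound is \eqref{grad} at $z=0$. For the lower bound we first estimate covariances.

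Let $\mathsf P_s$ be the semigroup of $\eta$ and $r_k(\eta)$ the flip rate at $k$. Let $\nabla_kf$ be the increase of $f$ when the $k$th coordinate is changed from $0$ to $1$. Differentiating $s\mapsto E[(\mathsf P_s\eta_i\cdot\mathsf P_s\eta_j)(\eta(t-s))]$ gives
\[
\Cov(\eta_i(t),\eta_j(t))=\int_0^t\sum_kE\big[(r_k\cdot\nabla_k\mathsf P_s\eta_i\cdot\nabla_k\mathsf P_s\eta_j)(\eta(t-s))\big]ds.
\]
All terms are nonnegative, because the graphical construction is monotone in the initial state. For $j\neq i$, keep the term $k=i$. We have $Er_i(\eta(t-s))\geq\theta e^{-\theta T}$. Moreover, in every configuration,
\[
\nabla_i\mathsf P_s\eta_i\geq e^{-(\lambda+\theta)s},\qquad
\nabla_i\mathsf P_s\eta_j\geq\tfrac12\theta\lambda w_{ij}s^2e^{-2(\lambda+\theta)s}.
\]
The first bound is the probability that $i$ has no mark in $[0,s]$. The second is the probability that, in addition, the marks of $j$ in $[0,s]$ are exactly a cross followed by an arrow to $i$. Hence $\Cov(\eta_i(t),\eta_j(t))\geq ct^3w_{ij}$ for $j\neq i$. Since $\sum_{j\neq i}w_{ij}^2\geq1/(2d)$,
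\[
\chi_i(t):=\sum_jw_{ij}\Cov(\eta_i(t),\eta_j(t))\geq ct^3/d.
\]

Put $m_i(t)=E\eta_i(t)$ and $\Delta_i(t)=x_t-m_i(t)$. The forward equation reads
\[
\dot m_i=-\theta m_i+\lambda(1-m_i)\sum_jw_{ij}m_j-\lambda\chi_i.
\]
Subtracting it from the equation for $x_t$ gives
\[
\dot\Delta_i=-(\theta+\lambda x_t)\Delta_i+\lambda(1-m_i)\sum_jw_{ij}\Delta_j+\lambda\chi_i,\qquad\Delta_i(0)=0.
\]
This linear system has nonnegative off-diagonal coefficients and nonnegative forcing, so $\Delta_i\geq0$ for all $i$. It follows that $\dot\Delta_i\geq-(\theta+\lambda)\Delta_i+ct^3/d$, and hence $\Delta_i(T)\geq c/d$. Averaging over $i$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BYY} B{\l}aszczyszyn, B., Yogeshwaran, D. and Yukich, J. E. (2026). Limit theory for Lipschitz-localized statistics in random geometric models. arXiv:2605.28430.
\bibitem{BX} Bu, H. and Xue, X. (2020). Statistical inference for unknown parameters of stochastic SIS epidemics on complete graphs. \emph{Chaos} \textbf{30}, no. 11. arXiv:2007.09323.
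\bibitem{DM} Deb, N. and Mukherjee, S. (2023). Fluctuations in mean-field Ising models. \emph{Annals of Applied Probability} \textbf{33}, 1961--2003.
\bibitem{DLLY} Doukhan, P., Lang, G., Louhichi, S. and Ycart, B. (2008). A functional central limit theorem for interacting particle systems on transitive graphs. \emph{Markov Processes and Related Fields} \textbf{14}, 79--114.
\bibitem{Feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York.
\bibitem{FMN} F\'eray, V., M\'eliot, P.-L. and Nikeghbali, A. (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations.} Springer, Cham.
\bibitem{GSV} Grafke, T., Sch\"afer, T. and Vanden-Eijnden, E. (2021). Sharp asymptotic estimates for expectations, probabilities, and mean first passage times in stochastic systems with small noise. arXiv:2103.04837.
\bibitem{GM} Graham, C. and M\'el\'eard, S. (1997). Stochastic particle approximations for generalized Boltzmann models and convergence estimates. \emph{Annals of Probability} \textbf{25}, 115--132.
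\bibitem{GK} Gruber, C. and Kunz, H. (1971). General properties of polymer systems. \emph{Communications in Mathematical Physics} \textbf{22}, 133--161.
\bibitem{Harris} Harris, T. E. (1978). Additive set-valued Markov processes and graphical methods. \emph{Annals of Probability} \textbf{6}, 355--378.
\bibitem{KP} Koteck\'y, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. \emph{Communications in Mathematical Physics} \textbf{103}, 491--498.
\bibitem{Kurtz} Kurtz, T. G. (1978). Strong approximation theorems for density dependent Markov chains. \emph{Stochastic Processes and their Applications} \textbf{6}, 223--240.
\bibitem{LT} Lar\'edo, C. and Tran, V. C. (2020). Statistical inference for epidemic processes in a homogeneous community. arXiv:2004.07688.
\bibitem{LP} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process.} Cambridge University Press.
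\bibitem{Lig} Liggett, T. M. (1985). \emph{Interacting Particle Systems.} Springer, New York.
\bibitem{Ney} Ney, P. (1983). Dominating points and the asymptotics of large deviations for random walk on $\R^d$. \emph{Annals of Probability} \textbf{11}, 158--167.
\bibitem{Ott} Ott, S. (2020). Weak mixing and analyticity of the pressure in the Ising model. \emph{Communications in Mathematical Physics} \textbf{377}, 675--696.
\bibitem{Pardoux} Pardoux, E. (2020). Moderate deviations and extinction of an epidemic. \emph{Electronic Journal of Probability} \textbf{25}, no. 25, 1--27.
\bibitem{PS} Pardoux, E. and Samegni-Kepgnou, B. (2017). Large deviation principle for epidemic models. \emph{Journal of Applied Probability} \textbf{54}, 905--920.
\bibitem{SY} Shkolnikov, M. and Yeung, L. C. (2026). Universal central limit theorem for non-exchangeable interacting diffusions. arXiv:2607.07598.
\bibitem{SK} Simon, P. L. and Kiss, I. Z. (2017). On bounding exact models of epidemic spread on networks. arXiv:1704.01726.
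\bibitem{Wentzell} Wentzell, A. D. (1990). \emph{Limit Theorems on Large Deviations for Markov Stochastic Processes.} Kluwer, Dordrecht.
\bibitem{Xue} Xue, X. (2019). Moderate deviations of density-dependent Markov chains. arXiv:1908.03762.
\bibitem{Yang} Yang, X. (2012). Precise asymptotics for large deviations of integral forms. arXiv:1211.5610.
\end{thebibliography}
\end{document}
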